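\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\trn}{^{\top}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{On the error analysis of parametric-output HMMs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich, Nadler and Weiss showed that once the output distributions of an HMM are known, a quadratic program recovers its transition matrix at rate $T^{-1/2}$, with polynomial dependence on the model parameters. We give a short, self-contained proof for the same estimators under the same assumptions. The proof has two steps. First, the program is a projection, so its error is controlled by the residual at the true matrix. Second, averaging over random signs bounds this residual using only the scalar Hoeffding lemma. The argument covers discrete and continuous outputs. Its bounds are non-asymptotic and have smaller exponents than the original ones.
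\end{abstract}

\section{Introduction}

The likelihood of a Hidden Markov Model (HMM) is hard to maximize. \citet{KNW}, henceforth KNW, proposed to avoid it by fitting the output distributions as a mixture, and then matching the moments of consecutive observations with a convex quadratic program (QP). Their main theorem concerns the second step. For $n$ hidden states, $T$ discrete observations and a known output matrix $B$, the estimate $\hat A$ of the transition matrix has Frobenius error of order at most $\sqrt{N/T}$, where
\begin{equation}\label{eq:Nd}
N=\frac{n^3g^2}{a_0^4\,a_1^2\,\sigma_1^{10}(B)} .
\end{equation}
Here $g$ measures mixing, $a_0$ and $a_1$ bound the state and output frequencies from below, and $\sigma_1$ is the smallest singular value. This is their Theorem 4, in the numbering of the arXiv version. Their Theorem 5 is the counterpart for continuous outputs with densities bounded by $L$. There
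\begin{equation}\label{eq:Nc}
N=\frac{(n^7\ln n)\,g^2L^4}{a_0^6\,\sigma_1^8(F)\,\sigma_1^4(K)},
\end{equation}
with matrices $F,K$ defined below. Their Theorem 1 is strong consistency.

\paragraph{Main results.}
We prove all three theorems, and replace \eqref{eq:Nd} and \eqref{eq:Nc} by the smaller quantities
\begin{equation}\label{eq:new}
\frac{n\,g^2}{a_0^2\,a_1\,\sigma_1^{6}(B)}
\qquad\text{and}\qquad
\frac{n^3g^2L^3}{a_0^3\,\sigma_1^4(F)\,\sigma_1^3(K)} .
\end{equation}
Two observations shorten the proof.

(i) Each estimator is a projection onto a convex set, and so obeys Pythagoras' inequality. This one fact replaces four parts of the original argument: the Taylor and singular vector expansion of $\hat\pi$, the entrywise expansion of the QP coefficients, the stability theorem of \citet{Daniel}, and the continuity theorem of \citet{DFS}. We never perturb the normal equations, so we also avoid squaring the condition number.

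(ii) Each empirical moment is an average of vectors bounded in $\ell_1$. The inner product of such a vector with a sign vector is a bounded scalar, and averaging over the signs recovers the Euclidean norm. This replaces both the concentration theorem for Lipschitz functions of an HMM and the separate variance lemma, which KNW take from \citet{KW}.

The proof of the main theorem consists of Lemmas \ref{lem:proj}--\ref{lem:conc} and the few lines of Section \ref{app:disc}. The error bounds use no outside result beyond Hoeffding's lemma. Consistency uses the ergodic theorem.

\paragraph{Related work.}
The estimators and their moment identities are due to KNW. The closest later analysis is that of \citet{Mattila17}, who optimize over the joint law of two consecutive states. For positive transition and output matrices they obtain the order $O_P(T^{-1/2})$ from a Markov chain central limit theorem and, again, Daniel's theorem. \citet{Mattila20} extend the method to longer lags. \citet[Theorem 10]{HDH} give finite-sample bounds under a positivity assumption for a different estimator, which inverts the pair moments and then corrects the rows.

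Our tools are standard. The projection inequality is a usual starting point for constrained least squares, and \citet{DGL} use non-expansiveness of projections to analyze a spectral HMM estimator. Martingale proofs of Hoeffding bounds for Markov chains appear in \citet{GO} and \citet{KR}. Averaging over signs is the classical device associated with Khintchine's inequality. Dimension-free Euclidean bounds like Lemma \ref{lem:conc} are known by other routes \citep{Pinelis,KW}. The rank-one correction in our consistency proof is a variant of the rounding step of \citet{AWR}. Our contribution is to show that these elementary steps suffice for the KNW estimators.

\paragraph{Paper outline.}
Section \ref{sec:setup} fixes the model and Section \ref{sec:est} recalls the estimators. The theorems are stated in Section \ref{sec:err} and proved in the Appendix.

\section{Problem Setup}\label{sec:setup}

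\paragraph{Notation.}
We write $e_j$ for the standard basis vectors and $\mathcal S$ for the set of column-stochastic $n\times n$ matrices. For positive weights $w$, let $\nrm{x}_w^2=\sum_kw_kx_k^2$. Vector norms act entrywise on matrices, so that $\nrm{Z}_2=\nrm{Z}_F\le\nrm{Z}_1$. Let $\sigma_1(H)=\min_{\nrm{x}_2=1}\nrm{Hx}_2$. This is at most $1$ when $H$ is column-stochastic.

\paragraph{Hidden Markov Model.}
The hidden chain $(X_t)$ has $n\ge2$ states and transition matrix $A\in\mathcal S$, where $A_{ij}=P(X_t=i\mid X_{t-1}=j)$. Given the chain, the outputs $Y_t$ are independent, and $Y_t$ has a known law determined by $X_t$. In the \emph{discrete case} these laws are the columns of an $m\times n$ matrix $B$. In the \emph{continuous case} they have densities $f_1,\dots,f_n$. The task is to estimate $A$ from $Y_0,\dots,Y_{T-1}$.

\paragraph{Assumptions.}
We keep the hypotheses and labels of KNW.

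(1a) The stationary distribution $\pi$ satisfies $\min_k\pi_k\ge a_0>0$.

(1b) For some $G<\infty$ and $\psi\in[0,1)$, we have $\nrm{A^te_j-\pi}_1\le2G\psi^t$ for all $j$ and all $t\ge0$.

\noindent
Put $g=2G/(1-\psi)$ and $D=\diag(\pi)$. Taking $t=0$ and a state with $\pi_j\le1/2$ shows that $2G\ge1$. Hence $g=2G+\psi g\ge1+\psi g$. As in KNW, $X_0\sim\pi$.

\section{The Estimators}\label{sec:est}

In both cases one first computes an estimate $\hat\pi$, and we write
\[
\hat D=\diag(\hat\pi),\qquad \Delta=\nrm{\hat\pi-\pi}_1 .
\]
One then forms an empirical pair moment $\hat\bnu$ and a column-stochastic output matrix $H$. Our pair moments are the transposes of those in KNW, which does not affect the estimators. An estimator may be set arbitrarily on samples where its formula is undefined.

\paragraph{Discrete observations.}
Assume that $B$ has rank $n$, and discard its zero rows, since those symbols never occur. The averages
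\[
\hat\rho=\frac1T\sum_{t=0}^{T-1}e_{Y_t},\qquad
\hat\bsi=\frac1{T-1}\sum_{t=1}^{T-1}e_{Y_t}e_{Y_{t-1}}\trn
\]
have means $\rho=B\pi>0$ and $\bsi=BADB\trn$. Let
\begin{equation}\label{eq:pid}
x^*=\arg\min_{x\in\R^n}\nrm{\hat\rho-Bx}_{1/\hat\rho},\qquad \hat\pi=x^*/\nrm{x^*}_1 .
\end{equation}
Since $B\trn\mathbf 1=\mathbf 1$, this is KNW's formula $x^*=(B\trn\diag(1/\hat\rho)B)^{-1}\mathbf 1$. Our proofs are unchanged if $x$ ranges over probability vectors instead. Set $\hat\bnu=\hat\bsi$ and $H=B$.

\paragraph{Continuous observations.}
Let $\varphi(y)=(f_k(y))_{k\le n}$ and $K_{ij}=\int f_if_j$, and assume that $K$ is finite and has rank $n$. The average $\hat\xi=\frac1T\sum_{t<T}\varphi(Y_t)$ has mean $\xi=K\pi$. As $K$ is a Gram matrix with nonnegative entries,
\begin{equation}\label{eq:xi}
K_{kk}\ge\sigma_1(K),\qquad \xi_k\ge a_0\sigma_1(K)>0 .
\end{equation}
Let $\hat\pi$ minimize $\nrm{\hat\xi-Kx}_{1/\hat\xi}$ over probability vectors $x$. The unweighted norm may also be used. Define the true and estimated posterior vectors by
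\[
p_k(y)=\frac{\pi_kf_k(y)}{\sum_l\pi_lf_l(y)},\qquad
\hat p_k(y)=\frac{\hat\pi_kf_k(y)}{\sum_l\hat\pi_lf_l(y)},
\]
and put
\[
F_{kj}=\int p_kf_j,\qquad \hat F_{kj}=\int\hat p_kf_j,\qquad
\hat\bet=\frac1{T-1}\sum_{t=1}^{T-1}\hat p(Y_t)\hat p(Y_{t-1})\trn .
\]
Assume that $F$ has rank $n$. Let $\tilde\bet$ be the same average as $\hat\bet$ with $p$ in place of $\hat p$. Its mean is $\bet=FADF\trn$, whose row sums and column sums both equal $\E\,p(Y_0)=\pi$. Set $\hat\bnu=\hat\bet$. KNW state their program with $H=F$ and analyze it with $H=\hat F$; we allow either.

\paragraph{Estimating the transition matrix.}
The error bounds of KNW concern
\begin{equation}\label{eq:QP}
\hat A\in\arg\min_{Z\in\mathcal S}\nrm{\hat\bnu-HZ\hat DH\trn}_F ,
\end{equation}
and their consistency theorem concerns
\begin{equation}\label{eq:QPw}
\hat A\in\arg\min_{Z\in\mathcal S,\ Z\hat\pi=\hat\pi}\nrm{\hat\bnu-HZ\hat DH\trn}_{1/\hat\bnu} .
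\end{equation}
They derive \eqref{eq:QPw} for positive pair moments. To define it in general, we give weight $1$ to any zero entry of $\hat\bnu$.

\section{Error analysis}\label{sec:err}

Assumptions (1a,1b) and the rank conditions hold throughout. The rates require, as in KNW:

(2a) In the discrete case, $\min_k\rho_k\ge a_1>0$.

(2b) In the continuous case, $f_k\le L$ for all $k$.

\noindent
For a failure probability $\delta\in(0,1)$, put
\[
\eps=4g\sqrt{\frac{\ln(4/\delta)}{T}} .
\]

\paragraph{Strong consistency.}
The first result needs neither (2a) nor (2b).

\begin{theorem}\label{thm:cons}
Let $\hat A$ solve \eqref{eq:QPw}, in the discrete or the continuous case. Then $\hat\pi\to\pi$ and $\hat A\to A$ almost surely as $T\to\infty$.
\end{theorem}

\paragraph{Error bounds for the matrix $A$.}
Next come the main theorem and its continuous version.

\begin{theorem}\label{thm:disc}
{\bf Discrete case.} Assume (2a) and let $\hat A$ solve \eqref{eq:QP}. If $\eps\le a_1/2$, then with probability at least $1-\delta$,
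\[
\nrm{\hat A-A}_F\le\frac{9\sqrt n\;\eps}{a_0\sqrt{a_1}\,\sigma_1^3(B)} .
\]
\end{theorem}

\begin{theorem}\label{thm:cont}
{\bf Continuous case.} Assume (2b), let $\hat A$ solve \eqref{eq:QP}, and put $\Gamma=\big(nL/(a_0\sigma_1(K))\big)^{3/2}$. If $6\Gamma\eps\le\sigma_1(F)$, then with probability at least $1-\delta$,
\[
\nrm{\hat A-A}_F\le\frac{90\,\Gamma\eps}{\sigma_1^2(F)} .
\]
\end{theorem}

\paragraph{Remarks.}
(i) \emph{Recovering the original bounds.} The numbers $a_0$, $a_1$, $\sigma_1(B)$ and $\sigma_1(F)$ are at most $1$, and $\sigma_1(K)\le K_{kk}\le L$. So, with $N$ as in \eqref{eq:Nd} or \eqref{eq:Nc}, the theorems give
\[
\nrm{\hat A-A}_F\le360\sqrt{N\ln(4/\delta)/T}
\]
with probability at least $1-\delta$, whenever the right side is at most $1$. That condition also implies the hypotheses on $\eps$. This yields both the rates and the sufficient sample sizes of KNW. Their continuous sample size is printed with $a_0^4$ in place of $a_0^6$. That stronger form follows too, because \eqref{eq:new} has only $a_0^3$.

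(ii) \emph{The dependence on $\delta$.} KNW write their bounds with a factor $1+o_P(1)$. It must be read as $O_P(1)$, as the following example shows. Let $n=2$, $B=I$ and $A_{ij}=1/2$, so that the outputs are independent fair bits. For large $T$, \eqref{eq:QP} gives $\hat A_{11}-\frac12=(\hat\bsi_{11}-\hat\bsi_{21})/(2\hat\rho_1)$. By the martingale central limit theorem, $\sqrt T(\hat A_{11}-\frac12)$ converges in law to $\mathcal N(0,\frac12)$. Hence no bound $c/\sqrt T$ with fixed $c$ holds with probability tending to one. Our theorems show that the $O_P(1)$ factor has a Gaussian tail with universal constants.

(iii) \emph{Other initial distributions.} Under any law of $X_0$, an event has at most $1/a_0$ times its stationary probability. The theorems therefore remain true, with failure probability $\delta/a_0$ in Theorems \ref{thm:disc} and \ref{thm:cont}.

(iv) \emph{Scope.} KNW also state separate bounds for $\hat\pi$ and a bound for inexact output parameters (their Theorems 2, 3 and 6). We neither use nor reprove those statements.

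\section{Appendix}

\subsection{Preliminaries: projections}

\begin{lemma}\label{lem:proj}
Let $M$ be linear and let $\hat x$ minimize $\nrm{b-Mx}_w$ over a convex set $C$. Then for every $x\in C$,
\[
\nrm{M(\hat x-x)}_2\le\sqrt{\max w/\min w}\;\nrm{b-Mx}_2 .
\]
\end{lemma}

\begin{proof}
Moving from $\hat x$ towards $x$ cannot decrease the objective, so $\langle b-M\hat x,M(\hat x-x)\rangle_w\ge0$. These two vectors sum to $b-Mx$. Hence $\nrm{M(\hat x-x)}_w\le\nrm{b-Mx}_w$.
\end{proof}

Taking $x$ to be the true matrix $A$ bounds the error of the QP.

\begin{lemma}\label{lem:A}
For any column-stochastic $H$ and any $\hat\pi$ and $\hat\bnu$, every solution of \eqref{eq:QP} satisfies
\[
a_0\,\sigma_1^2(H)\,\nrm{\hat A-A}_F\le\nrm{\hat\bnu-HADH\trn}_F+3\Delta .
\]
\end{lemma}

\begin{proof}
The matrix $HA(\hat D-D)H\trn=\sum_j(\hat\pi_j-\pi_j)(HAe_j)(He_j)\trn$ has norm at most $\Delta$, because $HAe_j$ and $He_j$ are probability vectors. Lemma \ref{lem:proj} with $M(Z)=HZ\hat DH\trn$ therefore gives
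\[
\sigma_1^2(H)\nrm{(\hat A-A)\hat D}_F\le\nrm{H(\hat A-A)\hat DH\trn}_F\le\nrm{\hat\bnu-HADH\trn}_F+\Delta .
\]
The columns of $\hat A-A$ have norm at most $2$, so
\[
a_0\nrm{\hat A-A}_F\le\nrm{(\hat A-A)D}_F\le\nrm{(\hat A-A)\hat D}_F+2\Delta .
\]
Combine the two displays, using $\sigma_1(H)\le1$.
\end{proof}

We also note that for a probability vector $q$ and any $x\ne0$,
\begin{equation}\label{eq:norm}
\big\|x/\nrm{x}_1-q\big\|_1\le\big|1-\nrm{x}_1\big|+\nrm{x-q}_1\le2\nrm{x-q}_1 .
\end{equation}

\subsection{Accuracy of the empirical moments}

Hoeffding's lemma states that a centered variable $V$ with values in an interval of length $\ell$ satisfies $\E e^{\lambda V}\le e^{\lambda^2\ell^2/8}$ \citep{Hoeffding}.

\begin{lemma}\label{lem:conc}
Let $T\ge4$, and let $z$ be an $\R^d$-valued function with $\nrm{z}_1\le1$ everywhere. Let $\bar Z$ be the average of $Z_t=z(Y_t)$ over $0\le t<T$, or of $Z_t=z(Y_{t-1},Y_t)$ over $1\le t<T$. Then
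\[
P\big(\nrm{\bar Z-\E\bar Z}_2>\eps\big)\le\delta/2 .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_t(Z_t-\E Z_t)$. Fix $u\in\{\pm1\}^d$ and put $U_t=\langle u,Z_t\rangle\in[-1,1]$. Write $\E_s$ for expectation given $(X_t,Y_t)_{t\le s}$. The martingale $M_s=\sum_t(\E_sU_t-\E U_t)$ runs from $M_{-1}=0$ to $M_{T-1}=\langle u,S\rangle$.

Condition on the history up to time $s-1$. The terms of $M_s$ with $t<s$ are then fixed, and those with $t=s,s+1$ are each within $1$ of a constant. For $t\ge s+2$, put $h_j=\E[U_t\mid X_{t-1}=j]\in[-1,1]$. By the Markov property and (1b),
\[
|\E_sU_t-\E U_t|=|\langle h,A^{t-1-s}e_{X_s}-\pi\rangle|\le2G\psi^{t-1-s},
\]
and these bounds sum to at most $\psi g$. So $M_s$ lies in an interval of length $2(2+\psi g)\le4g$. Applying Hoeffding's lemma conditionally to each of the $T$ increments gives
\[
\E e^{\lambda\langle u,S\rangle}\le e^{2T\lambda^2g^2}\qquad(\lambda>0).
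\]

Now average over uniformly random $u$. We have $\E_u\langle u,S\rangle^2=\nrm{S}_2^2$. The function $r\mapsto\cosh(\lambda\sqrt r)$ is convex, as its power series has nonnegative coefficients. By symmetry and Jensen's inequality,
\[
\E_ue^{\lambda\langle u,S\rangle}=\E_u\cosh(\lambda\langle u,S\rangle)\ge\cosh(\lambda\nrm{S}_2)\ge\tfrac12e^{\lambda\nrm{S}_2}.
\]
Thus $\E e^{\lambda\nrm{S}_2}\le2e^{2T\lambda^2g^2}$. Markov's inequality with $\lambda=r/(4Tg^2)$ gives $P(\nrm{S}_2>r)\le2e^{-r^2/(8Tg^2)}$. Take $r=(T-1)\eps$ and use $(T-1)^2\ge T^2/2$.
\end{proof}

The hypotheses of Theorems \ref{thm:disc} and \ref{thm:cont} imply $\eps\le1$, and hence $T\ge4$.

\subsection{Proof of Theorem \ref{thm:disc}: the discrete case}\label{app:disc}

\begin{proof}
By Lemma \ref{lem:conc}, with probability at least $1-\delta$ both $\nrm{\hat\rho-\rho}_2\le\eps$ and $\nrm{\hat\bsi-\bsi}_F\le\eps$. Then $a_1/2\le\hat\rho_k\le1$ for all $k$. Lemma \ref{lem:proj}, applied to \eqref{eq:pid} with $x=\pi$, gives $\sigma_1(B)\nrm{x^*-\pi}_2\le\sqrt{2/a_1}\,\eps$. By \eqref{eq:norm},
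\[
\Delta\le2\sqrt n\,\nrm{x^*-\pi}_2\le\frac{2\sqrt{2n/a_1}}{\sigma_1(B)}\,\eps .
\]
Since $n/a_1\ge4$ and $\frac12+6\sqrt2<9$, Lemma \ref{lem:A} yields
\[
a_0\,\sigma_1^2(B)\,\nrm{\hat A-A}_F\le\eps+3\Delta\le\frac{9\sqrt{n/a_1}}{\sigma_1(B)}\,\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cont}: the continuous case}

The only new point is that $\hat\bet$ and $\hat F$ depend on $\hat\pi$. The next lemma is deterministic, so it does not matter that $\hat\pi$ comes from the same sample.

\begin{lemma}\label{lem:post}
If $\hat\pi>0$ and $\nrm{\tilde\bet-\bet}_F\le a_0/\sqrt n$, then for $H\in\{F,\hat F\}$,
\[
\nrm{H-F}_F\le2\Delta/a_0,\qquad
\nrm{\hat\bet-HADH\trn}_F\le\nrm{\tilde\bet-\bet}_F+12\Delta .
\]
\end{lemma}

\begin{proof}
The vector $\hat p(y)$ is the normalization of $(\hat\pi_kp_k(y)/\pi_k)_k$, so \eqref{eq:norm} gives
\begin{equation}\label{eq:post}
\nrm{\hat p(y)-p(y)}_1\le2\sum_k|\hat\pi_k-\pi_k|\,\frac{p_k(y)}{\pi_k}.
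\end{equation}
Integrate against $\sum_j\pi_jf_j$, under which $p_k$ has mean $\pi_k$. The result is $\sum_j\pi_j\nrm{(H-F)e_j}_1\le2\Delta$, which implies the first claim.

For probability vectors, $\nrm{ab\trn-a'(b')\trn}_1\le\nrm{a-a'}_1+\nrm{b-b'}_1$. Apply this to each term of $HADH\trn=\sum_{i,j}A_{ij}\pi_j(He_i)(He_j)\trn$. Both marginals of $A_{ij}\pi_j$ are $\pi$, so $\nrm{HADH\trn-\bet}_1\le4\Delta$.

Apply it also to each term of $\hat\bet-\tilde\bet$. The averages of $p_k(Y_t)$ and $p_k(Y_{t-1})$ over $1\le t<T$ are the $k$th row and column sums of $\tilde\bet$. Each is at most $\pi_k+\sqrt n\nrm{\tilde\bet-\bet}_F\le2\pi_k$. So \eqref{eq:post} gives $\nrm{\hat\bet-\tilde\bet}_1\le8\Delta$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Apply Lemma \ref{lem:conc} to $\varphi(y)/(nL)$ and to $p(y')p(y)\trn$. With probability at least $1-\delta$,
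\[
\nrm{\hat\xi-\xi}_2\le nL\eps,\qquad\nrm{\tilde\bet-\bet}_F\le\eps .
\]
Since $\Gamma\ge nL/(a_0\sigma_1(K))\ge n/a_0$, the hypothesis gives $nL\eps\le a_0\sigma_1(K)/2$ and $\eps\le a_0/\sqrt n$. By \eqref{eq:xi}, $a_0\sigma_1(K)/2\le\hat\xi_k\le L$ for all $k$. Lemma \ref{lem:proj} with $x=\pi$ now gives
\[
\Delta\le\sqrt n\,\sqrt{\frac{2L}{a_0\sigma_1(K)}}\;\frac{nL\eps}{\sigma_1(K)}
=\sqrt2\,a_0\Gamma\eps\le\frac{a_0\sigma_1(F)}4 .
\]
Hence $\hat\pi>0$, Lemma \ref{lem:post} applies, and $\sigma_1(H)\ge\sigma_1(F)-2\Delta/a_0\ge\sigma_1(F)/2$. By Lemma \ref{lem:A} and $a_0\Gamma\ge1$,
\[
\nrm{\hat A-A}_F\le\frac{4(\eps+15\Delta)}{a_0\sigma_1^2(F)}
\le\frac{4(1+15\sqrt2)\,\Gamma\eps}{\sigma_1^2(F)}\le\frac{90\,\Gamma\eps}{\sigma_1^2(F)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}: strong consistency}

\begin{proof}
By (1b) the stationary process $(X_t,Y_t)$ is mixing, hence ergodic. By the ergodic theorem, time averages of integrable functions converge almost surely to their means. This covers $\hat\rho,\hat\bsi$ in the discrete case and $\hat\xi,\tilde\bet$ in the continuous case. All limits below are almost sure.

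Since $\rho$ and $\xi$ are positive, Lemma \ref{lem:proj} and \eqref{eq:norm} give $\hat\pi\to\pi$. Using Lemma \ref{lem:post} in the continuous case, $(H,\hat\bnu)$ tends to $(B,\bsi)$ or to $(F,\bet)$. If an entry of $\bsi$ or $\bet$ is zero, the nonnegative summands defining that entry of $\hat\bnu$ vanish almost surely. So all the weights $w$ in \eqref{eq:QPw} have positive finite limits.

The matrix $A$ need not be feasible in \eqref{eq:QPw}, so we compare with a nearby matrix that is. Let $r=\max_k|\hat\pi_k/\pi_k-1|$, which tends to $0$. Once $r<1$, we can write $\hat\pi=(1-r)\pi+rq$ for a probability vector $q$. The nonnegative matrix $(1-r)AD+rqq\trn$ has row sums and column sums $\hat\pi$. Therefore
\[
A_*=\big((1-r)AD+rqq\trn\big)\hat D^{-1}
\]
is feasible, and $A_*\to A$. By Lemma \ref{lem:proj},
\[
\sigma_1^2(H)\,(\min_k\hat\pi_k)\,\nrm{\hat A-A_*}_F
\le\sqrt{\max w/\min w}\;\nrm{\hat\bnu-HA_*\hat DH\trn}_F\longrightarrow0 .
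\]
The coefficient on the left has a positive limit, so $\hat A\to A$.
\end{proof}

\end{document}
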